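# Natural Policy Gradient for Average-Reward MDPs Without Ergodicity: An Optimal Rate in Terms of the Bias Span

Claude

*Autonomous unpublished manuscript*

***Abstract*— Murthy and Srikant proved that Natural Policy Gradient (NPG) converges at rate $O(1/(\Delta T))$ in irreducible average-reward MDPs, where $\Delta$ is a worst-case ratio of stationary probabilities. We remove both irreducibility and $\Delta$. We keep their policy update, but evaluate the $k$th policy with discount factor $1-\Theta(1/k)$. With linearly increasing step sizes, the last iterate has error $O((H+1)/T)$ in every weakly communicating MDP, where $H$ is the span of the optimal relative value function. In multichain MDPs the same bound holds for a greedy policy after an explicit burn-in. No choice of step sizes and discount factors gives a better order, and the undiscounted method with a preset step-size schedule admits no such bound. Up to logarithmic factors, the rate also holds with a constant step size, and evaluation errors of the order of the target accuracy are then harmless.**

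## I. Introduction

In a tabular Markov decision process (MDP), Natural Policy Gradient (NPG) [3] multiplies the probability of each action by the exponential of its scaled advantage. Following [1], we call this update the mirror descent-based method (MDM). Suppose that rewards lie in $[0,1]$, the initial policy is uniform, the step size is $\beta$, and advantages are exact. The main theorem of Murthy and Srikant [1, Theorem 4] then gives

$$J^*-J^{\pi_T}\le \frac{\log|\mathcal A|}{\beta T}+\frac{1}{\Delta T},\qquad \Delta=\inf_{\pi,s}\frac{d^\pi(s)}{d^{\pi^*}(s)}. \tag{1}$$

Here $J^\pi$ is the average reward and $d^\pi$ the stationary distribution of $\pi$. The constant $\Delta$ is determined by the worst policy. It can be exponentially small in the number of states, and it is zero if some policy avoids a state that $\pi^*$ visits regularly.

We replace $1/\Delta$ by the span $H$ of a solution of the optimality equations, which is finite in every finite MDP. To do so, we let the discount factor tend to one during the run. With step sizes $\beta(k+1)$ and discount factors $(k+1)/(k+97)$, we prove that

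$$J^*-J^{\pi_T}\le\frac{1536(H+2)+16\log|\mathcal A|/\beta}{T+1} \tag{2}$$

for all $T$, all $\beta>0$ and all MDPs whose optimal average reward does not depend on the initial state. No mixing time or number of states appears, and the schedule uses no knowledge of the MDP. We have not optimized the constants.

The general theorem also covers constant step sizes, inexact evaluation and multichain MDPs. Two lower bounds show that the order $H/T$ is optimal and that the algorithm of [1] has to be changed to attain it.

### A. Related Work

Even-Dar, Kakade and Mansour [5] obtain a rate $O(1/\sqrt T)$ that is free of $\Delta$ but depends on a mixing time uniform over policies. Li, Wu and Lan [6] also assume mixing. For ergodic MDPs, Arda and Eryilmaz [7] prove the rate $(1-1/\chi)^T$ with geometrically increasing step sizes. Here $\chi$ is the analog of $1/\Delta$ along the iterates, and evaluation errors of size $\varepsilon$ add $2(\chi+1)\varepsilon$. Lee and Ryu [8] treat multichain MDPs by clipping the policy. They compete with strictly positive policies, and their constants are again worst-case ratios of visitation measures.

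Bounds in terms of $H$ can be derived by fixing a discount factor and using the reduction of [9]. With the constant-step theorem of [4], this gives order $\sqrt{H/T}$. With the geometrically increasing step sizes of [10], [11], it gives order $H\log T/T$ for a discount factor tuned to $T$. The usual error propagation bound then turns evaluation errors $\varepsilon$ into a loss of order $\sqrt{H\varepsilon}$. We improve these three bounds to $\tilde O(H/T)$, $O(H/T)$ and $\tilde O(\varepsilon)$, respectively.

Raising the discount factor during value iteration is classical [12]. The order $H/T$ is already known for anchored value iteration, including multichain versions with a burn-in [13], [14]. Our contribution concerns policy methods. Discounting as a device in policy gradient methods is studied in [15], [16].

The proof borrows two ideas. One is to bound log-normalizers by increments of the value function [4]. The other is to analyze the last policy through the average of the earlier value functions [17], [18]. We couple them in an induction that keeps the unnormalized value gap bounded while the horizon grows linearly.

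Section II gives the model. Section III presents the algorithm, its analysis and the lower bounds. Section IV concludes.

## II. Model and Preliminaries

The state space $\mathcal S$ and action space $\mathcal A$ are finite, $\mathbb P$ is the transition kernel, and $r(s,a)\in[0,1]$. For $x\in\mathbb R^{\mathcal S}$ and $f\in\mathbb R^{\mathcal S\times\mathcal A}$, write

$$(\mathbb Px)(s,a)=\sum_{s'}\mathbb P(s'|s,a)x(s'),\qquad f(\pi)(s)=\sum_a\pi(a|s)f(s,a).$$

Functions of $s$ are also viewed as functions of $(s,a)$. Inequalities are entrywise, and $\|\cdot\|$ is the maximum norm.

Let $\mathbb P_\pi$ be the transition matrix of $\pi$ and $\mathbb P_\pi^\infty$ its Cesàro limit. The average reward is the vector $J^\pi=\mathbb P^\infty_\pi r(\pi)$, and $J^*(s)=\max_\pi J^\pi(s)$.

In every finite MDP there is an $h_0$ satisfying the multichain optimality equations [2, Section 9.1]:

$$\max_a \mathbb PJ^*=J^*,\qquad \max_{a:\,\mathbb PJ^*=J^*}(r+\mathbb Ph_0)=J^*+h_0 .$$

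Let $\pi^*$ be a deterministic policy attaining the second maximum. Adding a large multiple of $J^*$ to $h_0$ gives an $h$ such that

$$D:=J^*-\mathbb PJ^*\ge0,\qquad \Gamma:=J^*+h-r-\mathbb Ph\ge0,\qquad D(\pi^*)=\Gamma(\pi^*)=0. \tag{3}$$

Fix any $h$ and $\pi^*$ satisfying (3), shift $h$ so that $\min_s h(s)=0$, and set $H=\max_s h(s)$.

If $J^*$ is constant, as in weakly communicating MDPs, then $D=0$ and $h$ is an ordinary optimal relative value function. One can then take $H$ to be at most the diameter, and at most a constant times the uniform mixing time [9].

### A. Relationship to Discounted Reward MDPs

For $\theta>0$, set $\alpha=1/(1+\theta)$. The discounted value, state-action value and advantage functions of $\pi$ are

$$V=(I-\alpha\mathbb P_\pi)^{-1}r(\pi),\qquad Q=r+\alpha\mathbb PV,\qquad A=Q-V.$$

The matrix $G=((1+\theta)I-\mathbb P_\pi)^{-1}=\sum_{t\ge0}\alpha^{t+1}\mathbb P_\pi^t$ satisfies

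$$G\ge \frac{I}{1+\theta},\qquad G\mathbb 1=\frac{\mathbb 1}{\theta}. \tag{4}$$

Define the *deficit* of $\pi$ at $\theta$ by $u=J^*/\theta+h-\alpha V$.

**Lemma 1.** *Let $\ell=\Gamma+D/\theta+\theta h\ge0$. Then*

$$A=(1+\theta)u-\mathbb Pu-\ell,\qquad u=G\,\ell(\pi)\ge0. \tag{5}$$

*If $D(\pi)=0$, then $J^*-J^\pi\le\theta\|u\|$.*

*Proof.* The definition of $u$ gives

$$V=J^*/\theta+J^*+(1+\theta)(h-u),\qquad Q=r+\mathbb PJ^*/\theta+\mathbb Ph-\mathbb Pu.$$

Subtracting proves the first identity. The second follows from $A(\pi)=0$.

Next, $(1-\alpha)V=\theta\alpha V\ge J^*-\theta u$. Apply $\mathbb P_\pi^\infty$ to both sides. The left side becomes $J^\pi$, and $\mathbb P_\pi^\infty J^*=J^*$ when $D(\pi)=0$. □

It therefore suffices to keep the deficit bounded while $\theta$ decreases like $1/k$.

## III. Average Reward MDM with a Growing Horizon

---

**Algorithm 1** MDM with a growing horizon

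Input: $c>0$, step sizes $\beta_k>0$, a strictly positive policy $\pi_0$

for $k=0,\dots,T-1$

1: Set $\theta_k=c/(k+1)$ and $\alpha_k=1/(1+\theta_k)$

2: Compute $\widehat Q_k$ with $\|\widehat Q_k-Q_k\|\le\varepsilon_k$, where $Q_k$ is the $\alpha_k$-discounted state-action value function of $\pi_k$

3: For all $(s,a)$, set

$$\pi_{k+1}(a|s)=\frac{\pi_k(a|s)e^{\beta_k\widehat Q_k(s,a)}}{\sum_{a'}\pi_k(a'|s)e^{\beta_k\widehat Q_k(s,a')}} \tag{6}$$

endfor

Output: $\pi_T$

---

The evaluation errors may be adversarial. Set

$$B_k=\sum_{j=0}^k\beta_j,\qquad X_k=\sum_{j=0}^k\beta_j\theta_j,\qquad L=\max_{s,a}\log\frac1{\pi_0(a|s)}.$$

Our only assumption concerns the schedule.

*Assumption 1:* The sequence $\beta_k$ is nondecreasing and $\beta_k/(k+1)$ is nonincreasing. Moreover, $c\ge24\kappa^2$ for a number $\kappa$ such that

$$(k+2)\sum_{j=0}^k\frac{\beta_j}{j+1}\le\kappa B_k\qquad(0\le k<T). \tag{7}$$

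Condition (7) says that $X_k\le\kappa\theta_{k+1}B_k$. The case $k=0$ shows that $\kappa\ge2$.

The errors enter the analysis through

$$\sigma=\max_{k<T}\frac{2\varepsilon_k+(1+1/\theta_{k+1})\beta_k\varepsilon_k^2}{\theta_k}, \tag{8}$$

which is zero under exact evaluation. We also put $R=H+2+2\sigma+L/(c\beta_0)$.

### A. Convergence Analysis of Algorithm 1

Assumption 1 is in force throughout this subsection, and $k<T$ in Lemmas 2–4. Let $V_k,A_k,G_k,u_k,\ell_k$ be the objects of Section II-A for the pair $(\pi_k,\theta_k)$. Since $\Gamma$, $D$ and $h$ are nonnegative,

$$\ell_j\ge\frac{j+1}{k+2}\,\ell_{k+1}\qquad(j\le k). \tag{9}$$

Let $\xi_k=(\widehat Q_k-Q_k)-(\widehat Q_k-Q_k)(\pi_k)$ be the centered error, so that $\|\xi_k\|\le2\varepsilon_k$. The update (6) can be written as

$$\log\frac{\pi_{k+1}}{\pi_k}=\beta_k(A_k+\xi_k)-\log z_k,\qquad z_k(s)=\sum_a\pi_k(a|s)e^{\beta_k(A_k+\xi_k)(s,a)}. \tag{10}$$

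*1) Bounding the normalizers:* The constant $\Delta$ enters [1] when $\log z_k$ is compared under two stationary distributions. We bound it state by state instead.

**Lemma 2.** *We have $\log z_k\ge0$ and*

$$\frac{\log z_k}{\beta_k}+2\varepsilon_k\le2\left(u_k-\frac{k+1}{k+2}u_{k+1}+\frac{\|u_k\|}{k+1}\right)+(2+\sigma)\theta_k .$$

*Proof.* Since $(A_k+\xi_k)(\pi_k)=0$, Jensen's inequality gives $\log z_k\ge0$.

Let $K(s)=\mathsf D_{\rm KL}(\pi_{k+1}(\cdot|s)\,\|\,\pi_k(\cdot|s))$. By Pinsker's inequality,

$$\beta_k\xi_k(\pi_{k+1})\le\beta_k\varepsilon_k\sqrt{2K}\le K+\tfrac12\beta_k^2\varepsilon_k^2.$$

Averaging (10) under $\pi_{k+1}$ therefore gives

$$0\le\frac{\log z_k}{\beta_k}\le b:=A_k(\pi_{k+1})+\tfrac12\beta_k\varepsilon_k^2 .$$

If $\theta_k\le1$, then $b\le2G_{k+1}b$ by (4). If $\theta_k>1$, then $A_k\le Q_k\le1+1/\theta_k\le2\theta_k$. Since $G_{k+1}b\ge0$, in both cases

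$$b\le2G_{k+1}b+2\theta_k+\tfrac12\beta_k\varepsilon_k^2 .$$

Using (4) and (8), we obtain

$$b+2\varepsilon_k\le2G_{k+1}A_k(\pi_{k+1})+(2+\sigma)\theta_k. \tag{11}$$

By (5),

$$A_k(\pi_{k+1})=G_{k+1}^{-1}u_k+(\theta_k-\theta_{k+1})u_k-\ell_k(\pi_{k+1}).$$

Apply $G_{k+1}$, and use (4), (5), (9) and $(\theta_k-\theta_{k+1})/\theta_{k+1}=1/(k+1)$. This gives

$$G_{k+1}A_k(\pi_{k+1})\le u_k+\frac{\|u_k\|}{k+1}-\frac{k+1}{k+2}u_{k+1}.$$

Substituting in (11) proves the lemma. □

*2) The averaged deficit:* Define

$$S_k=\sum_{j=0}^k\beta_jA_j,\qquad \bar u_k=\frac1{B_k}\sum_{j=0}^k\beta_ju_j,\qquad Y_k=\sum_{j=0}^k\beta_j\theta_ju_j .$$

Summing (10) and (5) gives two expressions for $S_k$:

$$S_k=\log\frac{\pi_{k+1}}{\pi_0}+\sum_{j=0}^k(\log z_j-\beta_j\xi_j), \tag{12}$$

$$S_k=B_k(\bar u_k-\mathbb P\bar u_k)+Y_k-\sum_{j=0}^k\beta_j\ell_j. \tag{13}$$

We compare them first under $\pi^*$ and then under $\pi_{k+1}$.

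**Lemma 3.** *If $\|u_j\|\le M$ for all $j\le k$, then $\|\bar u_k\|\le\kappa(6M/c+R-\sigma)$.*

*Proof.* Put $\beta_{-1}=0$. Since $u_{k+1}\ge0$,

$$\sum_{j=0}^k\beta_j\Big(u_j-\frac{j+1}{j+2}u_{j+1}\Big)\le\sum_{j=0}^k\Big(\beta_j-\frac{j}{j+1}\beta_{j-1}\Big)u_j .$$

The coefficients on the right are nonnegative, and their sum is

$$\beta_k+\sum_{j=0}^k\frac{\beta_{j-1}}{j+1}\le\beta_k+\frac{X_k}{c}\le\frac{2X_k}{c}.$$

The last step uses that $\beta_j/(j+1)$ is nonincreasing. Also $\sum_{j\le k}\beta_j\|u_j\|/(j+1)\le MX_k/c$. Multiplying Lemma 2 by $\beta_j$ and summing gives

$$\sum_{j=0}^k(\log z_j+2\beta_j\varepsilon_j)\le(6M/c+2+\sigma)X_k .$$

Moreover, $\log(\pi_{k+1}/\pi_0)\le L\le LX_k/(c\beta_0)$. Hence (12) yields

$$S_k\le(6M/c+R-\sigma-H)X_k. \tag{14}$$

Let $s$ maximize $\bar u_k$, and evaluate (13) at $(s,\pi^*(s))$. The first term is nonnegative there. We have $Y_k\ge\theta_kB_k\bar u_k$, because $u_j\ge0$ and $\theta_j$ decreases. By (3), $\ell_j(s,\pi^*(s))\le\theta_jH$. Thus

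$$S_k(s,\pi^*(s))\ge\theta_kB_k\|\bar u_k\|-HX_k .$$

Combine this with (14) and $X_k\le\kappa\theta_kB_k$. □

*3) The last iterate:* The next lemma passes from the averages back to a single policy.

**Lemma 4.** *If $\|\bar u_j\|\le m$ for all $j\le k$, then $\|u_{k+1}\|\le2\kappa(m+\sigma)$.*

*Proof.* Average (12) under $\pi_{k+1}$. The first term becomes a KL divergence, and $\log z_j\ge0$. So

$$S_k(\pi_{k+1})\ge-2\sum_{j=0}^k\beta_j\varepsilon_j\ge-\sigma X_k\ge-\kappa\sigma\theta_{k+1}B_k. \tag{15}$$

Summation by parts gives

$$Y_k=\theta_{k+1}B_k\bar u_k+\sum_{j=0}^k(\theta_j-\theta_{j+1})B_j\bar u_j .$$

The coefficients in the last sum are nonnegative and add up to $X_k-\theta_{k+1}B_k$. By (7),

$$Y_k\le\theta_{k+1}B_k\big(\bar u_k+(\kappa-1)m\big). \tag{16}$$

Since $\beta_j$ is nondecreasing, Chebyshev's sum inequality gives $\sum_{j\le k}\beta_j(j+1)\ge B_k(k+2)/2$. By (9),

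$$\sum_{j=0}^k\beta_j\ell_j\ge\tfrac12B_k\ell_{k+1}. \tag{17}$$

Average (13) under $\pi_{k+1}$, insert (15)–(17), and divide by $B_k$:

$$\tfrac12\ell_{k+1}(\pi_{k+1})\le G_{k+1}^{-1}\bar u_k+\theta_{k+1}\big((\kappa-1)m+\kappa\sigma\big).$$

Applying $G_{k+1}$ gives $0\le\frac12u_{k+1}\le\bar u_k+(\kappa-1)m+\kappa\sigma\le\kappa(m+\sigma)$. □

Alternating Lemmas 3 and 4 proves the main result.

**Theorem 5.** *Run Algorithm 1 on any finite MDP under Assumption 1, and set*

$$E_T=\frac{4\kappa^2}{T+1}\Big(c\,(H+2+2\sigma)+\frac{L}{\beta_0}\Big).$$

*(a) If $D=0$, in particular if $J^*$ is constant, then $J^*-J^{\pi_T}\le E_T$ at every initial state.*

*(b) Otherwise, let $\delta$ be the smallest positive entry of $D$. Let $\hat\pi$ be a deterministic greedy policy for an estimate of $Q_T$ with error at most $\varepsilon_T$. If $E_T+2\varepsilon_T<\delta/2$, then $J^*-J^{\hat\pi}\le E_T+2\varepsilon_T$ at every initial state.*

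*Proof.* Let $M=4\kappa^2R$, so that $E_T=\theta_TM$ and $6M/c\le R$. We show by induction that $\|u_k\|\le M$ for all $k\le T$.

Initially, $0\le u_0\le1/c+H\le M$. Suppose that the bound holds up to an index $k<T$. Lemma 3, applied at each $j\le k$, gives $\|\bar u_j\|\le\kappa(2R-\sigma)$. Lemma 4 then gives

$$\|u_{k+1}\|\le2\kappa\big(\kappa(2R-\sigma)+\sigma\big)\le4\kappa^2R=M.$$

This completes the induction, and part (a) follows from Lemma 1.

For (b), let $\hat u$ and $\widehat G$ belong to the pair $(\hat\pi,\theta_T)$. Greediness gives $A_T(\hat\pi)\ge-2\varepsilon_T$. By (5), $\widehat GA_T(\hat\pi)=u_T-\hat u$. Hence

$$\theta_T\|\hat u\|\le E_T+2\varepsilon_T<\delta/2.$$

Since $\delta\le1\le M$, we have $\theta_T=E_T/M<1$. By (4) and (5), $\hat u\ge D(\hat\pi)/(\theta_T(1+\theta_T))$, so $D(\hat\pi)<\delta$. As $\hat\pi$ is deterministic, this forces $D(\hat\pi)=0$, and Lemma 1 applies. □

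The rounding in (b) cannot be omitted. Consider a state with a self-loop of reward one and an exit to an absorbing state of reward zero. The optimal average reward there is one, while every strictly positive policy earns zero.

### B. Discussion: Step Sizes and Inexact Evaluation

We state the consequences for constant $J^*$. Their multichain versions follow from Theorem 5(b).

**Corollary 6.** *Let $\beta_k=\beta(k+1)$ and $c=96$, with exact evaluation. For every $T\ge1$,*

$$J^*-J^{\pi_T}\le\frac{1536(H+2)+16L/\beta}{T+1}.$$

*Proof.* Condition (7) holds with equality for $\kappa=2$. □

This proves (2). The schedule corresponds to a constant learning rate in the normalization of [4]. Indeed, a natural gradient step with learning rate $\eta$ on the objective $\alpha_kV$ is the update (6) with $\beta_k=\eta\alpha_k/(1-\alpha_k)=\eta(k+1)/c$.

**Corollary 7.** *Let $\beta_k=\beta$, $\kappa=2+\log T$ and $c=24\kappa^2$. If $\varepsilon_k\le\varepsilon$ for all $k$, then*

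$$J^*-J^{\pi_T}\le\frac{96\kappa^4(H+2)+4\kappa^2L/\beta}{T+1}+16\kappa^2\varepsilon+\Big(8\kappa^2+\frac{T+1}{3}\Big)\beta\varepsilon^2 .$$

*Proof.* For $n\le T$ we have $(1+1/n)\sum_{i=1}^n1/i\le2+\log T$, which is (7). By (8),

$$\theta_T\sigma\le2\varepsilon+\big(1+(T+1)/c\big)\beta\varepsilon^2.$$

The contribution of $\sigma$ to $E_T$ is $8\kappa^2\theta_T\sigma$. □

For $0<\varepsilon\le1$, choose $\beta=1/(H+2)$ and $T=\lceil(H+2)/\varepsilon\rceil$. Any upper bound on $H$ may be used in this tuning. The loss is then

$$O\big((\kappa^4+\kappa^2L)\,\varepsilon\big).$$

Thus evaluation errors are amplified only by logarithmic factors, although the final horizon is of order $T$ up to such factors.

### C. Discussion: Lower Bounds

We first show that the algorithm of [1] satisfies no bound like (2), even on irreducible MDPs.

**Proposition 8.** *Fix $T\ge1$, positive step sizes $\beta_0,\dots,\beta_{T-1}$, and an integer $n\ge6B_{T-1}/\beta_0$. There is an MDP with two states, $n$ actions and $H=0$, irreducible under every policy, with the following property. The update (6) with exact average-reward value functions and uniform $\pi_0$ has $J^*-J^{\pi_T}\ge1/5$.*

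*Proof.* In each state, one action switches to the other state and earns $1$. The remaining actions stay, earning $1/2$ in state 1 and $0$ in state 2. Thus $J^*=1$ and $h=0$.

Let $p,q>0$ be the switching probabilities of a policy in states 1 and 2. Let $x=V(1)-V(2)$ be the difference of its relative values. The Poisson equation gives

$$J^\pi=\frac{1+p}2-px=q+qx,\qquad x=\frac{(1+p)/2-q}{p+q}\ge-1 .$$

Iteration $k$ changes the log-odds of switching in state 1 by $\beta_k(1/2-x)$. For the uniform policy, $x=(n-1)/4$. The total change over $T$ iterations is therefore at most

$$\beta_0\frac{3-n}4+\frac32(B_{T-1}-\beta_0)\le0.$$

Hence $\pi_T$ has $p\le1/n\le1/6$, and $J^{\pi_T}\le1/2+3p/2\le3/4$.

Finally, let each staying action switch with a small probability $\zeta>0$. Every policy is now irreducible, and still $J^*=1$ and $h=0$. The finitely many iterates and their average rewards are continuous at $\zeta=0$, so the claim holds for small $\zeta$. □

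For a constant step size we can take $n=6T$. The algorithm of [1] then has constant error on an MDP where Corollary 6 gives $O(\log T/T)$.

Next we show that no schedule improves the order $H/T$. The example is a chain along which information travels one state per iteration, a device also used in [10], [13].

**Proposition 9.** *Let $1\le H_0\le T$. There is a unichain MDP with $H\le H_0$ and $O(T^2)$ actions with the following property. Starting from the uniform policy, $T$ exact updates (6) give*

$$J^*-J^{\pi_T}\ge\frac{H_0}{10T}$$

*for all $\beta_k\ge0$ and $\alpha_k\in[0,1]$, even if they are chosen with full knowledge of the MDP. Here $\alpha_k=1$ means average-reward evaluation.*

*Proof.* Put $n=T+2$, $K=2H_0$ and $\eta=K/(4n)\le1/2$. The states are $0,\dots,n$, and $|\mathcal A|=\lceil2(n+K+1)/\eta\rceil$. We describe the rewards after subtracting $1/2$.

- In a state $i<n$, one action advances to $i+1$ with reward $-\eta$. All other actions quit to state $0$ with reward $0$.
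- In state $n$, every action earns $1/2$. It moves to $0$ with probability $1/K$ and otherwise stays.

Direct substitution shows that $\lambda=K/(4(n+K))$ and $h(i)=i(\eta+\lambda)$ solve the optimality equation. Hence $J^*=\lambda$ and $H=K(1/2-\lambda)\le H_0$.

Consider a policy with advancing probabilities $p_i$, evaluated at any $\alpha\in[0,1]$. Let $x_i=V(i)-V(0)$. Let $v=(1-\alpha)V(0)$ if $\alpha<1$, and $v=J^\pi$ if $\alpha=1$. The difference between the values of advancing and quitting at $i<n$ is $y_i=-\eta+\alpha x_{i+1}$. The Bellman equation gives

$$v+x_i=p_iy_i\quad(i<n),\qquad\text{and in particular}\quad v=p_0y_0.$$

The number $x_i$ is the expected discounted sum of $r-v$ until state $0$ is reached. We have $|r-v|\le1$, since $v$ is an average of rewards, and the expected time to reach $0$ is at most $n+K$. Hence $|y_i|\le n+K+1$.

Suppose that $i+1<n$ and $p_0,p_{i+1}\le1/|\mathcal A|$. Then

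$$x_{i+1}=p_{i+1}y_{i+1}-p_0y_0\le\eta,$$

so $y_i\le0$ and the update does not increase $p_i$. By induction on $k\le T$, the policy $\pi_k$ has $p_i\le1/|\mathcal A|$ for all $i\le n-1-k$.

For $k=T$ this covers $p_0$ and $p_1$. Evaluating $\pi_T$ with $\alpha=1$ gives $J^{\pi_T}=p_0y_0\le0$. The error is therefore at least

$$\lambda=\frac{H_0}{2(T+2+2H_0)}\ge\frac{H_0}{10T}. \qquad\square$$

Corollary 6 with uniform $\pi_0$ and $\beta=\log|\mathcal A|$ matches this lower bound up to an absolute constant.

## IV. Conclusion

When the evaluation horizon grows linearly with the iteration count, the mirror descent policy update needs no irreducibility, mixing or coverage assumption. Its last iterate attains the order $H/T$, which is the best possible for this update, and a greedy rounding extends the guarantee to multichain MDPs.

Two limitations remain. First, $H$ and $1/\Delta$ are not ordered in general, so (1) can be smaller than (2) on a slowly mixing MDP whose policies have similar stationary distributions. Running both methods and keeping the better output attains the smaller bound. Second, our bound for a constant $\beta_k$ carries logarithmic factors, and we do not know their optimal power.

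## References

[1] Y. Murthy and R. Srikant, "On the convergence of natural policy gradient and mirror descent-like policy methods for average-reward MDPs," *IEEE Conference on Decision and Control*, 2023.

[2] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[3] S. M. Kakade, "A natural policy gradient," *Advances in Neural Information Processing Systems*, 2001.

[4] A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan, "On the theory of policy gradient methods: Optimality, approximation, and distribution shift," *Journal of Machine Learning Research*, vol. 22, 2021.

[5] E. Even-Dar, S. M. Kakade, and Y. Mansour, "Online Markov decision processes," *Mathematics of Operations Research*, vol. 34, 2009.

[6] T. Li, F. Wu, and G. Lan, "Stochastic first-order methods for average-reward Markov decision processes," arXiv:2205.05800, 2022.

[7] E. Arda and A. Eryilmaz, "Sharp convergence and sample complexity of policy mirror descent for average-reward MDPs," arXiv:2610.04117, 2026.

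[8] J. Lee and E. K. Ryu, "Policy gradient algorithms in average-reward multichain MDPs," arXiv:2602.18003, 2026.

[9] J. Wang, M. Wang, and L. F. Yang, "Near sample-optimal reduction-based policy learning for average reward MDP," arXiv:2212.00603, 2022.

[10] E. Johnson, C. Pike-Burke, and P. Rebeschini, "Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes," *Advances in Neural Information Processing Systems*, 2023.

[11] P. Nanda and Z. Chen, "Natural policy gradient as doubly smoothed policy iteration: A Bellman-operator framework," arXiv:2605.10671, 2026.

[12] A. Hordijk and H. Tijms, "A modified form of the iterative method of dynamic programming," *Annals of Statistics*, vol. 3, 1975.

[13] J. Lee and E. K. Ryu, "Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes," arXiv:2504.09913, 2025.

[14] M. Zurek and Y. Chen, "Faster fixed-point methods for multichain MDPs," arXiv:2506.20910, 2025.

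[15] X. Guo, A. Hu, and J. Zhang, "Theoretical guarantees of fictitious discount algorithms for episodic reinforcement learning and global convergence of policy gradient methods," arXiv:2109.06362, 2021.

[16] C. Nota, "On the convergence of discounted policy gradient methods," arXiv preprint, 2022.

[17] J. N. Tsitsiklis, "On the convergence of optimistic policy iteration," *Journal of Machine Learning Research*, vol. 3, 2002.

[18] N. Vieillard, T. Kozuno, B. Scherrer, O. Pietquin, R. Munos, and M. Geist, "Leverage the average: An analysis of KL regularization in reinforcement learning," *Advances in Neural Information Processing Systems*, 2020.
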